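# Fast or Low-Regret: A Computational Barrier for Fair Bandit-based Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can limit bias in a personalized feed by bounding, at every step, the probability of showing each group of content. Celis, Kapoor, Salehi and Vishnoi introduced this bandit model and gave polynomial-time algorithms for it, whose regret bounds grow at least linearly in the number $k$ of items. We ask whether a fast algorithm can attain the best regret that the given constraints allow. Assuming that learning parities with noise is hard, it cannot, even though the best fair feed for known rewards solves a small linear program. For every $\delta>0$ we construct constraints, with at most three items per group and four groups per item, on which regret $O(k^{\delta}\log T/\gamma)$ is achievable for all rewards, while every polynomial-time algorithm can be forced to suffer $k^{1-\delta}/\gamma$. Here $T$ is the horizon and $\gamma$ is the gap between the two best vertices of the constraint polytope. Under subexponential hardness, the dependence on $k$ is $\mathrm{polylog}(k)$ versus $k/\mathrm{polylog}(k)$. A second construction separates worst-case regret: $k^{1/5+\delta}\sqrt T$ is achievable, but polynomial-time algorithms suffer $k^{3/10-\delta}\sqrt T$.

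## 1 Introduction

A content selection algorithm that learns well may end up showing each user only one kind of content. Celis, Kapoor, Salehi and Vishnoi [8] proposed a simple remedy. Items are classified into possibly overlapping groups, and the distribution from which each item is drawn must give every group a probability in a prescribed interval. The fair distributions form a polytope $\mathcal C$, and regret is measured against its best point.

The challenge they identify is to make such an algorithm both scalable and low-regret. For $k$ items, they obtain regret $\tilde O(k(k^2+\log^2T)/\gamma)$ with $2k$ linear programs per round, and $O(k\log T/\gamma^2)$ with one. For a large catalogue, the factor $k$ is a serious cost. Without constraints it is unavoidable. Constraints can, however, make learning far easier, because they force exploration and tie the decisions about different items together. The natural benchmark is therefore the best regret possible for the constraints at hand.

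*Can a scalable algorithm come close to the best regret that a given set of fairness constraints allows?*

There is reason to expect so. The constraints are explicit, the objective is linear, and the items have unrelated Bernoulli rewards. Moreover, if the groups are laminar and every item is kept within a constant factor of uniform exposure, a fast algorithm removes the factor $k$ altogether.

We show that for overlapping groups the answer is no, under a standard cryptographic assumption. Our first construction keeps the same exposure bounds and uses groups of at most three items. Almost all of the factor $k$ can be removed by unlimited computation, and almost none of it in polynomial time. Our second construction gives a polynomial separation for worst-case regret, where no gap is assumed. Both lower bounds apply to every polynomial-time algorithm that is given the full list of constraints.

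## 2 Bandit Optimization with Fairness Constraints

We recall the single-context setting of [8]. There are $k$ arms, and arm $a$ gives independent Bernoulli rewards with unknown mean $\mu_a\in[0,1]$. Groups $G_1,\dots,G_g\subseteq[k]$ and rational bounds $\ell_i\le u_i$ define

$$\mathcal C=\Big\{p\in\mathbb R^k_{\ge0}:\ \sum_a p_a=1,\quad \ell_i\le\sum_{a\in G_i}p_a\le u_i\ \ \forall i\in[g]\Big\}.$$

In round $t$, a *fair algorithm* chooses $p^t\in\mathcal C$, and then observes an arm $a^t\sim p^t$ and its reward. Write $\Delta(p)=\max_{q\in\mathcal C}\mu^\top(q-p)$. The regret is

$$\mathsf{Reg}_T=\mathbb E\sum_{t=1}^T\Delta(p^t).$$

The *gap* $\gamma$ is the difference in expected reward between the best and second-best vertices of $\mathcal C$. Bounds that involve $\gamma$ refer to means with $\gamma>0$, and we take $T\ge2$. We call $\mathcal C$ *balanced* if $\frac1{2k}\le p_a\le\frac3{2k}$ for all $p\in\mathcal C$ and all $a$.

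## 3 Our Model

A fair algorithm is *efficient* if, given the list $(G_i,\ell_i,u_i)_{i\le g}$ and $T$, it runs in total time polynomial in $T$ and the length of the list. It may be randomized, and it outputs rational distributions.

Our assumption concerns *learning parities with noise* (LPN). For a list $A=(A_1,\dots,A_n)$ of subsets of $[\kappa]$ and a secret $s\in\{\pm1\}^\kappa$, define the *codeword* $c(s)\in\{\pm1\}^n$ by

$$c(s)_i=\prod_{l\in A_i}s_l .$$

Let $A$ and $s$ be uniform, and obtain $b$ by flipping each coordinate of $c(s)$ independently with probability $1/4$. We say that LPN is *hard at length* $n=n(\kappa)\ge\kappa$ if circuits of size $n^{O(1)}$ have advantage $o(1)$ in distinguishing $(A,b)$ from a uniform pair.

**LPN assumption.** LPN is hard at every polynomially bounded length.

This assumption is standard in cryptography [3]. Its *subexponential* version asserts hardness at all lengths $2^{O(\kappa^\alpha)}$, for some $\alpha\in(0,1)$. For comparison, the algorithm of [4] takes time $2^{O(\kappa/\log\kappa)}$.

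| Constraints | Unlimited computation | Efficient algorithms |
|---|---|---|
| Balanced and laminar (Proposition 1) | $O(\log T/\gamma)$ | $O(\log T/\gamma)$ |
| Balanced, from Theorem 1 | $O(k^\delta\log T/\gamma)$ | at least $k^{1-\delta}/\gamma$, at most $O(k\log T/\gamma)$ |
| From Theorem 2 | at most $k^{1/5+\delta}\sqrt T$ | at least $k^{3/10-\delta}\sqrt T$ |

*Table 1: Regret with and without a limit on running time. Only the lower bounds use the LPN assumption.*

## 4 Other Related Work

Celis et al. [8] prove no lower bounds. Hadiji, Gerchinovitz, Loubes and Stoltz [14] show that regret in this model is bounded in $T$ when the optimal distributions have full support. They complement this with an asymptotic $\log T$ lower bound for models with unbounded means. The model is also a case of bandits with mediator feedback, for which Eldowa et al. [11] give upper and lower bounds in terms of a capacity of the policy set. These lower bounds are information-theoretic, so none of them can separate efficient algorithms from inefficient ones. For combinatorial semi-bandits, Wagenmaker, Katz-Samuels and Jamieson [17] obtain geometry-dependent regret efficiently from a linear optimization oracle. Our results limit how well an efficient algorithm can adapt to the geometry of $\mathcal C$.

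Cryptographic gaps between computational and statistical sample complexity go back to Decatur, Goldreich and Ron [10]. Closest to our work are hardness results for interactive problems whose natural offline subproblems are easy or are solved by oracles. These concern structured reward classes [7], robust bandits [15] and block MDPs [13]; the last also uses LPN. In our setting the means range over the whole cube $[0,1]^k$, and all structure lies in an explicit linear program. We know of no earlier computational lower bound on regret in this model.

We borrow several tools:

- The linear relaxation of parity checks comes from LP decoding [12].
- Turning one noisy bit into many weak samples is a simple instance of the rejection kernels in [6].
- Section 6.2 uses disjunctive formulations [1], a polyhedral approximation of the ball in the spirit of [2, 18], and the elimination of large coefficients by repeated doubling, as in [9].
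- Maiti, Xu and Jamieson [16] use a union of balls to separate adaptive from non-adaptive best-arm identification, exploiting that a norm is cheaper to estimate than a direction (see also [5]). Theorem 2 builds on this idea.

## 5 Results

**Theorem 1.** *Make the LPN assumption and fix $\delta>0$. For infinitely many $k$ there is a family $\mathcal F_k$ of balanced constraint sets on $k$ arms with the following properties. The uniform distribution is fair, every group has at most three arms, and every arm is in at most four groups. Moreover:*

*(a) Each $\mathcal C\in\mathcal F_k$ has a fair algorithm with $\mathsf{Reg}_T=O(k^\delta\log T/\gamma)$ for all $\mu$ and $T$. An efficient fair algorithm attains $O(k\log T/\gamma)$.*

*(b) Fix an efficient fair algorithm and a constant $C$. For all large $k$ and every $T\in[k^{1+\delta},k^C]$, there are $\mathcal C\in\mathcal F_k$ and $\mu$ for which*

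$$\gamma\ge k^{-\delta}\sqrt{k/T}\qquad\text{and}\qquad \mathsf{Reg}_T\ge k^{1-\delta}/\gamma .$$

The hard instances need not have tiny gaps: at $T=\lceil k^{1+\delta}\rceil$ they have $\gamma\ge k^{-2\delta}$. Since $\delta$ is arbitrary, an efficient algorithm cannot lower the exponent of $k$ by paying a fixed power of $\log T/\gamma$. Thus the linear dependence on $k$ in [8] is essentially optimal for efficient algorithms even where it is statistically unnecessary. Part (b) also covers algorithms that, like the $\varepsilon$-greedy method of [8], are told a lower bound on $\gamma$, namely the displayed one.

**Theorem 2.** *Make the LPN assumption and fix $\delta>0$. For infinitely many $k$ there is a family $\mathcal F'_k$ of constraint sets on $k$ arms, with $O(k)$ groups, for which the following holds. Fix an efficient fair algorithm and a constant $C$. For all large $k$ and every $T\in[k,k^C]$:*

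*(a) Each $\mathcal C\in\mathcal F'_k$ has a fair algorithm with $\mathsf{Reg}_T\le k^{1/5+\delta}\sqrt T$ for all $\mu$.*

*(b) The efficient algorithm has $\mathsf{Reg}_T\ge k^{3/10-\delta}\sqrt T$ for some $\mathcal C\in\mathcal F'_k$ and some $\mu$.*

Under subexponential LPN, every factor $k^{\delta}$ in both theorems can be replaced by $\mathrm{polylog}(k)$. The next statement shows that the overlap between groups in Theorem 1 is essential. Groups are *laminar* if any two are disjoint or nested.

**Proposition 1.** *On balanced laminar constraints, an efficient fair algorithm has $\mathsf{Reg}_T=O(\log T/\gamma)$.*

We now outline the two constructions. The full proofs are in Section 6.

**The parity polytope.** The constraints of Theorem 1 describe a relaxation $P$ of the relation $y=c(x)$, where $x$ has only $\kappa\ll k$ coordinates. We relax both the encoder and many decoders. This makes each codeword a vertex with a large gap when the rewards point towards it. A learner with low regret must approach that vertex, and so must solve LPN.

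The upper bound has to cover all rewards, including those whose optimum is a fractional vertex. The key is that fixing $x$ splits $P$ into a product of small pieces, each of which is easy to learn. In addition, the set $\mathcal X$ of $x$-parts of vertices has size only $2^{O(\kappa^3)}$. Algorithm 1 searches over this set. In it, $\theta$ is the linear reward in the coordinates $z$ of $P$.

> **Algorithm 1: Fit-and-Validate.** Start with $\hat z=0$. For $N=1,2,4,\dots$:
> 1. Play $\hat z$ for $2N$ rounds. Form estimates $\hat\theta$ and $\tilde\theta$ from the two halves.
> 2. For each $x\in\mathcal X$, let $z_x$ maximize $\hat\theta^\top z$ over the points of $P$ with that $x$-part.
> 3. Replace $\hat z$ by the candidate $z_x$ that maximizes $\tilde\theta^\top z_x$.

**Balls with spikes.** For Theorem 2 we take the convex hull of the $y$-projection of $P$ and a slightly smaller ball. The ball absorbs the fractional solutions and leaves one short spike at each codeword. The learner must choose among $m$ copies of this body, placed on disjoint *sections* of the catalogue.

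With unlimited computation it can estimate the value of a section long before it knows what to play there. It estimates a norm for the ball and tries every spike. An efficient learner cannot tell whether the rewards point at a spike, so it cannot find the best section in time.

> **Algorithm 2: Evaluate-and-Commit.** Let $H=\lceil\log_2(\sqrt{T/\kappa}/m)\rceil$. All sections start active, with $\hat w_j=0$. For $h=0,1,\dots$:
> 1. In each active section $j$, play $\hat w_j$ and apply Lemma 7 with $N=4^h$. This gives a value estimate $\hat V_j$ and a new $\hat w_j$.
> 2. If $h<H$, discard the sections whose estimate is more than $34\cdot2^{-h}$ below the largest active estimate.
> 3. If $h=H$, keep only a section with the largest estimate.

## 6 Proofs

Throughout, $m=m(\kappa)$ is a positive multiple of $2\kappa$ with $\log m=o(\kappa)$, and $\kappa$ is large. We put

$$n=m^4,\qquad \rho^2=1-\frac1{2\kappa^2}.$$

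Split $[n]$ into $n/(2\kappa)$ *cells* of size $2\kappa$. Call $A$ *good* if every $|A_i|\ge2$ and the indicator vectors of the sets in each cell span $\mathbb F_2^\kappa$. A uniform $A$ fails to be good with probability at most $n(\kappa+2)2^{-\kappa}=o(1)$.

Theorems 1 and 2 follow from Theorems 3 and 4 below by taking $m=2\kappa^{\lceil3/\delta\rceil}$, for which $k^\delta\ge\kappa^{12}$. The subexponential versions follow by taking $m=2\kappa\lceil2^{\kappa^\alpha}\rceil$, for which $\kappa=\mathrm{polylog}(k)$.

### 6.1 Proof of Theorem 1

**Theorem 3.** *From a good $A$ one can compute, in time $n^{O(1)}$, balanced constraints $\mathcal C_A$ on $k=12\kappa n$ arms with the structural properties stated in Theorem 1, such that:*

*(a) Algorithm 1 has regret $O(\kappa^3\log T/\gamma)$, and an efficient algorithm has regret $O(k\log T/\gamma)$.*

*(b) If LPN is hard at length $n$, then for every efficient fair algorithm and $\kappa k\le T\le n^{O(1)}$ there are a good $A$ and means $\mu$ with $\gamma=\Omega(\kappa^{-9/2}\sqrt{k/T})$ and $\mathsf{Reg}_T=\Omega(k/(\kappa^8\gamma))$.*

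**The polytope.** A *gate* on three variables $z_1,z_2,z_3$ consists of the four inequalities

$$\sigma_1z_1+\sigma_2z_2+\sigma_3z_3\le1\qquad(\sigma\in\{\pm1\}^3,\ \sigma_1\sigma_2\sigma_3=-1).\tag{1}$$

Adding them in pairs gives $|z_i|\le1$. If $z_1,z_2\in\{\pm1\}$ and $z_3=z_1z_2$, each left side equals $1$ or $-3$.

To *tie* a variable $o$ to variables $q_1,\dots,q_r$, with $r\ge2$, put $o_1=q_1$ and $o_r=o$. Introduce new variables $o_2,\dots,o_{r-1}$, and place a gate on each triple $(o_{h-1},q_h,o_h)$. We can rewrite (1) as $1-\sigma_1\sigma_2z_3\le(1-\sigma_1z_1)+(1-\sigma_2z_2)$. By induction, for all signs $\sigma_i$ and all $h\le r$,

$$1-\sigma_1\cdots\sigma_h\,o_h\le\sum_{i\le h}(1-\sigma_iq_i).\tag{2}$$

The polytope $P$ has variables $x\in\mathbb R^\kappa$, $y\in\mathbb R^n$, and those introduced by the following ties.

- *Encoding.* For each $i$, tie $y_i$ to $(x_l)_{l\in A_i}$.
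- *Decoding.* For each cell and each $l\in[\kappa]$, use Gaussian elimination to find a subset $I$ of the cell such that the symmetric difference of $(A_i)_{i\in I}$ is $\{l\}$. Since $A$ is good, $I$ exists and $|I|\ge2$. Tie $x_l$ to $(y_i)_{i\in I}$.

Every gate, and every variable other than $x$, belongs to one cell. A gate involves only $x$ and the variables of its own cell. Each cell has at most $4\kappa^2$ variables and at most $4\kappa^2$ gates. Repeat gates so that each cell has exactly $4\kappa^2$, for a total of $2\kappa n$.

For each secret $s$, setting $x=s$ and evaluating all products gives a sign vector $z(s)\in P$ with $y=c(s)$. It is a vertex of $P$, because $P$ lies in the cube.

**The groups.** Each gate has three *slots*, one for each of its variables. Each slot $e$ has two arms, $(e,+)$ and $(e,-)$, so $k=12\kappa n$. List the slots of each variable in some order, and impose three kinds of constraints.

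1. The group $\{(e,+),(e,-)\}$ has mass exactly $2/k$. We can therefore write $p_{e,\sigma}=(2+\sigma z_e)/(2k)$.
2. If $e'$ follows $e$ in the list of a variable, the group $\{(e,+),(e',-)\}$ has mass exactly $2/k$. This says $z_e=z_{e'}$.
3. For a gate with slots $e_1,e_2,e_3$ and signs with $\sigma_1\sigma_2\sigma_3=-1$, the group $\{(e_i,\sigma_i):i\le3\}$ has mass at most $7/(2k)$. This is (1).

Hence $\mathcal C_A$ is affinely isomorphic to $P$, and we identify the two. It is balanced, the point $z=0$ is the uniform distribution, and each arm is in at most $1+1+2$ groups.

**Notation for the proof.** Give the arm $(e,\sigma)$ the *label* $(v,\sigma)$, where $v$ is the variable in slot $e$. Playing $z$ produces this label with probability

$$\pi_v(2+\sigma z_v)/4,\tag{3}$$

where $\pi_v$ is the fraction of slots that hold $v$. Arms with the same label have fixed relative masses. So, given the label, the reward $r$ has a mean $\mu_{v,\sigma}$ that does not depend on $z$. The expected reward is $\nu+\theta^\top z$, where

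$$\nu=\sum_v\pi_v\frac{\mu_{v,+}+\mu_{v,-}}2,\qquad\theta_v=\pi_v\frac{\mu_{v,+}-\mu_{v,-}}4 .$$

From one observation form $X=\frac{\sigma r}{2+\sigma z_v}\mathbf e_v$ and $Y=\frac{2r}{2+\sigma z_v}$, where $\mathbf e_v$ is a standard basis vector. Then

$$\mathbb EX=\theta,\quad\|X\|_1\le1,\quad\mathbb EXX^\top\preceq\mathrm{diag}(\pi),\quad\mathbb EY=\nu,\quad0\le Y\le2.\tag{4}$$

The estimates in Algorithm 1 are averages of $N$ copies of $X$. In particular, $\mathbb E\|\hat\theta-\theta\|_2^2\le1/N$. We set $\mathrm{sign}(0)=1$.

**Technical lemmas.**

**Lemma 1.** *On a polytope of $\ell_\infty$-diameter at most $d$, with optimal vertex $z^\star$ and gap $\gamma$, we have $\Delta(z)\ge\gamma\|z-z^\star\|_\infty/d$. In particular, $\|z-z^\star\|_\infty\le2\sqrt{\Delta(z)/\gamma}$ on $P$.*

*Proof.* Write $z=(1-\beta)z^\star+\beta q$, with $q$ in the convex hull of the other vertices. Then $\Delta(z)\ge\beta\gamma$ and $\|z-z^\star\|_\infty\le\beta d$. For the second claim, use $d=2$ and $\beta\le\sqrt\beta$. ∎

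**Lemma 2.** *The set $\mathcal X$ of $x$-parts of vertices of $P$ satisfies $\log|\mathcal X|=O(\kappa^3)$.*

*Proof.* A vertex is the unique solution of its tight inequalities, read as equations. For each cell, project the solution set of that cell's equations onto $x$. This gives an affine subspace of $\mathbb R^\kappa$. A point in all these subspaces extends, cell by cell, to a solution of all the equations. Their intersection is therefore exactly the $x$-part of the vertex.

By dimension counting, at most $\kappa$ of the subspaces already have this intersection. Each is specified by a cell and a subset of its $16\kappa^2$ inequalities. Thus $|\mathcal X|\le(n2^{16\kappa^2})^\kappa$. ∎

**Lemma 3.** *Let $z\in P$ have parts $x$ and $y$. Let $s$ be a secret, $c=c(s)$ and $d=\|x-s\|_1$.*

*(i) We have $1-c_iy_i\le d$ for all $i$, and $\|z-z(s)\|_\infty\le2\kappa d$.*

*(ii) We have $n-c^\top y\ge nd/(2\kappa^2)$.*

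*(iii) If $z$ is a vertex other than $z(s)$, then $d\ge1/(2\kappa)$.*

*(iv) The vector $y$ is a convex combination of a codeword and some $y'\in[-1,1]^n$ with $\|y'\|_2^2\le\rho^2n$.*

*Proof.* (i) Apply (2) with the signs of $z(s)$. The variables of the encoding ties are within $d$ of their values in $z(s)$. Hence those of the decoding ties are within $2\kappa d$.

(ii) In every cell, (2) gives $1-s_lx_l\le\sum_{i\in\text{cell}}(1-c_iy_i)$. Average over $l$ and sum over the cells.

(iii) Some inequality is tight at $z$ and not at $z(s)$. Its left side differs by $4$ at the two points, so $\|z-z(s)\|_\infty\ge4/3$. Now use (i).

(iv) Take $s=\mathrm{sign}(x)$, so that $d=\sum_l(1-|x_l|)$. If $d=0$, then $y=c$.

If $0<d<1$, define $y'$ by $y=(1-d)c+dy'$. By (i), $c_iy'_i=1-(1-c_iy_i)/d\in[0,1]$. By (ii), $\|y'\|_2^2\le c^\top y'\le\rho^2n$.

If $d\ge1$, apply (2) to the decoding ties with the signs of $y$. This gives $1-|x_l|\le\sum_{i\in\text{cell}}(1-|y_i|)$. Averaging and summing as in (ii), we get $\|y\|_2^2\le\|y\|_1\le\rho^2n$, so we may take $y'=y$. ∎

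The last lemma turns an LPN bit into a *tape* of rewards.

**Lemma 4.** *Let $M\ge1$ be an integer and $\epsilon=1/\lceil\sqrt{\kappa M}\rceil$. For $c\in\{\pm1\}$, let $Q_c$ be the law of $M$ independent signs with mean $\epsilon c$. There is a randomized map from a sign $b$ to $\{\pm1\}^M$, running in time $(\kappa M)^{O(1)}$, whose output is within total variation $2e^{-\kappa/32}$ of $Q_c$ whenever $\mathbb Eb=c/2$.*

*Proof.* For $\xi\in\{\pm1\}^M$ with sum $S$, put

$$\tau(\xi)=\frac{Q_+(\xi)-Q_-(\xi)}{Q_+(\xi)+Q_-(\xi)}=\tanh(S\,\mathrm{artanh}\,\epsilon).$$

Subadditivity of $\tanh$ on $[0,\infty)$ gives $|\tau(\xi)|\le\epsilon|S|$.

Draw $\xi\sim Q_+$. If $|\tau(\xi)|>1/2$, output $\xi$. Since $\epsilon M\le1/(4\epsilon)$, Hoeffding's inequality bounds the probability of this case by $2\exp(-1/(32\epsilon^2M))\le2e^{-\kappa/32}$.

Otherwise, output $\xi$ with probability $\frac12+b\tau(\xi)$, and $-\xi$ with the remaining probability. We have $Q_+(-\xi)=Q_-(\xi)$ and $\tau(-\xi)=-\tau(\xi)$. So any string $\xi$ with $|\tau(\xi)|\le1/2$ is output with probability

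$$(Q_+(\xi)+Q_-(\xi))\,\frac{1+c\tau(\xi)}2=Q_c(\xi).\qquad∎$$

Here and below, rational probabilities can be sampled from fair coins with exponentially small error. We absorb this error in $o(1)$ terms.

**Proof of Theorem 3(a).** Fix an epoch and condition on the earlier ones. Let $z^\star$ be the optimal vertex and $x^\star\in\mathcal X$ its $x$-part.

*The candidate $z_{x^\star}$ has small regret.* With $x=x^\star$ fixed, $P$ is a product over the cells. Let $d_j$ agree with $z_{x^\star}-z^\star$ on the variables of cell $j$ and vanish elsewhere. Then $z^\star+d_j\in P$ and $\hat\theta^\top d_j\ge0$.

Put $\Delta_j=-\theta^\top d_j$, and let $E_j$ be the $\ell_1$-norm of $\hat\theta-\theta$ on cell $j$. By Lemma 1,

$$\Delta_j\le E_j\|d_j\|_\infty\le2E_j\sqrt{\Delta_j/\gamma},\qquad\text{so}\qquad\Delta_j\le4E_j^2/\gamma.\tag{5}$$

Cauchy–Schwarz gives $\sum_jE_j^2\le4\kappa^2\|\hat\theta-\theta\|_2^2$. Hence $\mathbb E\Delta(z_{x^\star})=\mathbb E\sum_j\Delta_j\le16\kappa^2/(N\gamma)$.

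*Validation loses little.* Condition on $\hat\theta$, and let

$$\Xi=\max_{x\in\mathcal X}\frac{|(\tilde\theta-\theta)^\top(z_x-z^\star)|}{\|z_x-z^\star\|_\infty},$$

with $0/0=0$. By (4) and Hoeffding's inequality, $\Pr(\Xi>t)\le2|\mathcal X|e^{-Nt^2/2}$. Lemma 2 then gives $\mathbb E\Xi^2=O(\kappa^3/N)$. The selected point $\hat z$ satisfies

$$\Delta(\hat z)-\Delta(z_{x^\star})\le\frac{2\Xi}{\sqrt\gamma}\Big(\sqrt{\Delta(\hat z)}+\sqrt{\Delta(z_{x^\star})}\Big)\le\frac{\Delta(\hat z)+\Delta(z_{x^\star})}2+\frac{4\Xi^2}\gamma .$$

Thus $\mathbb E\Delta(\hat z)=O(\kappa^3/(N\gamma))$. This point is played for $4N$ rounds and there are $O(\log T)$ epochs, which proves the first bound.

The efficient algorithm uses the same epochs but maximizes $\hat\theta^\top z$ over all of $P$. The argument for (5) gives $\Delta(\hat z)\le4\|\hat\theta-\theta\|_1^2/\gamma$. Since $P$ has at most $k$ variables, this has expectation at most $4k/(N\gamma)$. ∎

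**Proof of Theorem 3(b).** Let $M=\lceil4T/k\rceil\ge\kappa$, and let $\epsilon$ be as in Lemma 4. Then $\epsilon=\Theta(\sqrt{k/(\kappa T)})$. Choose one slot $e_i$ of each variable $y_i$. For a secret $s$, give the arm $(e_i,\sigma)$ the mean $(1+\sigma\epsilon c(s)_i)/2$, and give all other arms the mean $1/2$.

The expected reward is $\frac12+\frac\epsilon{2k}c(s)^\top y$, so $z(s)$ is optimal. By Lemma 3(ii) and (iii),

$$\Delta(z)\ge\frac{\epsilon\|x-s\|_1}{48\kappa^3}\qquad\text{and}\qquad\gamma\ge\frac{\epsilon}{96\kappa^4}.\tag{6}$$

Say that the algorithm *finds* $s$ if $\mathrm{sign}(x^t)=s$ in some round. We claim that, for large $\kappa$, there are a good $A$ and a secret that is found with probability less than $1/2$.

Suppose this fails for infinitely many $\kappa$. Consider the following test on $(A,b)$, with the offending $T$ hard-wired.

1. Reject if $A$ is not good. Otherwise turn each $b_i$ into a tape by Lemma 4.
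2. Run the algorithm on $\mathcal C_A$. When $(e_i,\sigma)$ is drawn, read the next sign $\xi$ of tape $i$ and return the reward $(1+\sigma\xi)/2$. Use fair coins for the other arms. Reject if a tape runs out.
3. Accept if $b^\top c(\mathrm{sign}(x^t))\ge n/4$ in some round.

If $b$ is uniform, the test accepts with probability at most $2^\kappa e^{-n/32}=o(1)$.

Now let $b$ be a noisy copy of $c(s)$. Given $A$ and $s$, the tapes are jointly within total variation $2ne^{-\kappa/32}=o(1)$ of tapes that produce the means above. Slot $e_i$ is drawn with probability $2/k$ whatever the algorithm does, so tape $i$ is read a binomial number of times with mean at most $M/2$. By the Chernoff bound, some tape runs out with probability at most $ne^{-M/6}=o(1)$. Also, $b^\top c(s)\ge n/4$ with probability $1-o(1)$. The test therefore accepts with probability at least $1/2-o(1)$. This contradicts hardness and proves the claim.

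If $s$ is not found, then $\|x^t-s\|_1\ge1$ in every round. For the instance in the claim, (6) gives

$$\gamma\cdot\mathsf{Reg}_T\ge\frac{\epsilon}{96\kappa^4}\cdot\frac{\epsilon T}{96\kappa^3}=\Omega(k/\kappa^8).$$

The bound on $\gamma$ also follows from (6). ∎

### 6.2 Proof of Theorem 2

**Theorem 4.** *From a good $A$ one can compute, in time $n^{O(1)}$, constraints $\mathcal C'_A$ with $k=\Theta(\kappa^2m^5)$ arms and $O(k)$ groups, where $k$ does not depend on $A$, such that:*

*(a) For each $T\le2^\kappa$, some fair algorithm has regret $O(m\sqrt{\kappa T})$ for all $\mu$.*

*(b) If LPN is hard at length $n$, then for every efficient fair algorithm and $k\le T\le n^{O(1)}$ there are a good $A$ and means $\mu$ with $\mathsf{Reg}_T=\Omega(m^{3/2}\kappa^{-5/2}\sqrt T)$.*

**The construction.** Define

$$B=\{w\in[-1,1]^n:\|w\|_2\le\rho m\},\qquad K=\mathrm{conv}\big(B\cup\{c(s)/m:s\in\{\pm1\}^\kappa\}\big).$$

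Every point of $K$ has Euclidean norm at most $m$. For a compact set $S$, write $h_S(\theta)=\max_{w\in S}\theta^\top w$. We first describe $K$, almost exactly, by a small linear program.

**Lemma 5.** *There is a polytope $Z\subseteq[-1,1]^{4\kappa n}$, computable in time $n^{O(1)}$, whose projection $K'$ onto the first $n$ coordinates satisfies $K\subseteq K'\subseteq(1+2^{-\kappa})K$. It is defined by $O(\kappa n)$ integer inequalities $\alpha^\top z\le\alpha_0$ with $|\alpha_0|+2\|\alpha\|_1<2^{3\kappa}$.*

*Proof.* Let $\tilde B$ have variables $f_{i,l}\in[-1,1]$, for $i\in[n]$ and $0\le l\le\kappa$, and constraints

$$f_{i,l}\ge2|f_{i,l-1}|-1\quad(l\ge1),\qquad\sum_{i=1}^n\sum_{l=1}^\kappa4^{-l}(2f_{i,l}+1)\le\rho^2m^2 .$$

The first constraint implies $f_{i,l-1}^2\le(2f_{i,l}+1)/4+f_{i,l}^2/4$. Iterating,

$$f_{i,0}^2\le\sum_{l=1}^\kappa4^{-l}(2f_{i,l}+1)+4^{-\kappa}f_{i,\kappa}^2,$$

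with equality when $f_{i,l}=2|f_{i,l-1}|-1$ for all $l$. So the projection of $\tilde B$ onto $f_{\cdot,0}$ contains $B$. Its points have squared norm at most $\rho^2m^2+n4^{-\kappa}$, so it lies in $(1+2^{-\kappa})B$.

Let $Z$ consist of the tuples $(w,\beta,z',f)$ with

$$0\le\beta\le1,\qquad z'\in\beta P,\qquad f\in(1-\beta)\tilde B,\qquad w=y'/m+f_{\cdot,0},$$

where $y'$ is the $y$-part of $z'$. These conditions are linear: multiply the right sides of the systems for $P$ and $\tilde B$ by $\beta$ and $1-\beta$. By Lemma 3(iv), $y/m\in K$ for every point of $P$, and every $c(s)/m$ arises in this way. This proves the inclusions.

There are at most $4\kappa n$ variables, and we pad with variables fixed to zero. The number $\rho^2m^2$ is an integer. After clearing denominators, $|\alpha_0|+2\|\alpha\|_1=O(n4^\kappa)$, which is below $2^{3\kappa}$. ∎

Call the $n$ coordinates of $w$ *visible* and the others *hidden*. We next express $m$ copies of $Z$ by group constraints, giving the hidden coordinates negligible mass.

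**Lemma 6.** *There are constraints $\mathcal C'_A$, of the size stated in Theorem 4, whose fair distributions correspond affinely and bijectively to tuples $(\lambda,z_1,\dots,z_m)$, where $\lambda$ is a distribution on $[m]$ and $z_j\in\lambda_jZ$. Each arm has a label $(j,v,\sigma)$, and arms with the same label have fixed relative masses. The label $(j,v,\sigma)$ has probability*

$$\pi_v(2\lambda_j+\sigma z_{j,v})/4 .$$

*Here $\pi$ is a probability vector. The hidden coordinates have total weight at most $2^{-\kappa}$, and the visible ones have a common weight $\pi_0\in[\frac1{2n},\frac1n]$.*

*Proof.* Let $L_v=5\kappa$ for visible $v$ and $L_v=3\kappa$ for hidden $v$. The arms are the tuples $(j,v,l,\sigma,e)$ with section $j\in[m]$, coordinate $v$, level $0\le l\le L_v$, sign $\sigma$ and copy $e\in\{1,2\}$. We will force

$$p_{j,v,l,\sigma,e}=\omega2^l(2\lambda_j+\sigma z_{j,v}),\tag{7}$$

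where $\omega$ is chosen so that the weights $\pi_v=8\omega(2^{L_v+1}-1)$ sum to one. The hidden weight is at most $8\kappa4^{-\kappa}\le2^{-\kappa}$.

An *$l$-unit* of section $j$ is a set of arms of one of the two forms

$$\{(j,v,l,+,e),(j,v,l,-,e')\},\qquad\{(j,v,l,\sigma,1),(j,v,l-1,-\sigma,1),(j,v,l-1,-\sigma,2)\}.$$

Under (7), it has mass $4\omega2^l\lambda_j$. Let $U_{j,l}$ be the unit of the first form with $v=e=e'=1$, and let $U_{-j,l}=\bigcup_{j'\ne j}U_{j',l}$. For every $l$-unit $U$ of section $j$, require the group $U\cup U_{-j,l}$ to have mass exactly $4\omega2^l$.

These constraints hold under (7). Conversely, they force all $l$-units of a section to have the same mass. Units of the first form then show that the masses do not depend on $e$. Comparing the two forms shows that the masses double from one level to the next. At level $0$, the two signs together have a mass that does not depend on $v$; call it $4\omega\lambda_j$. The constraint for $U_{j,0}$ gives $\sum_j\lambda_j=1$. Hence (7) holds for unique $\lambda$ and $z_1,\dots,z_m$.

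Now take an inequality $\alpha^\top z\le\alpha_0$ of $Z$, and put $\bar\alpha=\alpha_0+2\|\alpha\|_1$. This integer is nonnegative, because $Z$ is a nonempty subset of the cube. For each $j$, form a group that contains

- the arm $(j,v,l+2,\mathrm{sign}(\alpha_v),1)$ for each $v$ and each power $2^l$ in the binary expansion of $|\alpha_v|$, and
- the set $U_{-j,l}$ for each power $2^l$ in the binary expansion of $\bar\alpha$.

These levels exist by Lemma 5. By (7), the group has mass

$$4\omega\big(2\lambda_j\|\alpha\|_1+\alpha^\top z_j+\bar\alpha(1-\lambda_j)\big)=4\omega\big(\alpha^\top z_j-\lambda_j\alpha_0+\bar\alpha\big).$$

Bound this mass above by $4\omega\bar\alpha$. Since $Z$ is bounded, these constraints together say exactly that $z_j\in\lambda_jZ$, also when $\lambda_j=0$. There are $\Theta(m\cdot\kappa n\cdot\kappa)$ arms and $O(k)$ groups. ∎

Playing inside one section ($\lambda_j=1$) gives the observation model (3). So each section has parameters $\nu_j,\theta_j$ and estimators satisfying (4). The expected reward of a general fair distribution is $\sum_j(\lambda_j\nu_j+\theta_j^\top z_j)$.

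From now on, $\theta_j$ and $X$ denote only their visible parts. Define the *value* $V_j=\nu_j+h_K(\theta_j)$. The hidden coordinates change any expected reward by at most $2^{-\kappa}/4$. Replacing $K'$ by $K$ changes the optimum by at most $2^{-\kappa}/4$, since $\|\theta_j\|_1\le1/4$. Therefore playing $w\in K$ in section $j$, with any feasible hidden coordinates, has regret at most

$$\max_{j'}V_{j'}-\nu_j-\theta_j^\top w+2^{-\kappa}.\tag{8}$$

**Estimating the value of a section.** The next lemma estimates the value with an error that is smaller, by a factor of order $m$, than the loss of the action it returns.

**Lemma 7.** *By playing any fixed point of section $j$ for $3(10\kappa+1)N$ rounds, one can obtain $\hat V$ and $\hat w\in K$ such that, with probability at least $1-8^{-\kappa}$,*

$$|\hat V-V_j|\le17/\sqrt N\qquad\text{and}\qquad h_K(\theta_j)-\theta_j^\top\hat w\le6m/\sqrt N .$$

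*Proof.* Drop the index $j$, and put $\zeta=1/\sqrt N$ and $\Lambda=10\kappa+1$. By the inequalities of Chebyshev and Hoeffding, the median of $\Lambda$ independent copies of an unbiased estimate is within three standard deviations of its mean, except with probability $e^{-3\kappa}$. We use $n+2^\kappa+2$ such medians. All of them succeed with probability at least $1-8^{-\kappa}$, and we work on this event.

*First stage.* Use $\Lambda$ batches of $N$ rounds. By (4), medians of batch averages estimate $\nu$ and every $\theta^\top c(s)/m$ within $3\zeta$. They also give a vector $\hat\theta$ with

$$\|\hat\theta-\theta\|_\infty\le\tau:=3\zeta/m^2 .$$

Let $\hat w$ maximize $\hat\theta^\top w$ over $K$. Its loss is at most $2m\|\hat\theta-\theta\|_2\le6m\zeta$.

Since $h_K(\theta)=\max\{h_B(\theta),\max_s\theta^\top c(s)/m\}$, it remains to estimate $h_B(\theta)$ within $14\zeta$.

*Removing most box constraints.* Let $J$ index the $4m^2$ largest values of $|\hat\theta_i|$, and let

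$$B_J=\{w:\|w\|_2\le\rho m,\ \|w_J\|_\infty\le1\}\supseteq B .$$

We claim that $h_{B_J}(\theta)-h_B(\theta)\le2\zeta$. Both sets are invariant under sign changes, so we may assume that $\theta\ge0$ and take a maximizer $w\ge0$ in $B_J$. Its total excess is

$$E=\sum_{i\notin J}(w_i-1)_+\le\|w\|_2^2/4\le m^2/4 .$$

Clip the coordinates of $w$ at $1$, which lowers $\|w\|_2^2$ by at least $2E$. Then add a total of $E$ to coordinates in $J$, keeping each at most $1$. There is room for this, because $|J|-\|w_J\|_1\ge4m^2-2m^2$. The addition raises the squared norm by at most $2E$, so the new vector lies in $B$.

For $i\notin J$ and $i'\in J$ we have $\theta_i\le\theta_{i'}+2\tau$. The objective therefore drops by at most $2\tau E\le2\zeta$, as claimed.

*Second stage.* Put $a=\|\theta_{J^c}\|_2$. Then

$$h_{B_J}(\theta)=\max\{\theta_J^\top w_J+at:\ \|w_J\|_2^2+t^2\le\rho^2m^2,\ \|w_J\|_\infty\le1\},\tag{9}$$

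which is $m$-Lipschitz in $(\theta_J,a)$ for the Euclidean norm.

Condition on the first stage and take $\Lambda$ fresh pairs of batches. For each pair, form the inner product of the two averages of $X_{J^c}$. It has mean $a^2$. By (4), each average has covariance $\Sigma\preceq(\zeta^2/n)I$. With $\psi=\zeta/m$, the inner product has variance

$$2\theta_{J^c}^\top\Sigma\theta_{J^c}+\mathrm{tr}\,\Sigma^2\le\frac{2a^2\zeta^2+\zeta^4}{m^4}\le\psi^2(a+\psi)^2 .$$

Let $\hat a$ be the square root of the positive part of the median, and let $d=|\hat a-a|$. Since $\hat a+a\ge\max\{a,d\}$,

$$d(a+d)/2\le|\hat a^2-a^2|\le3\psi(a+\psi).$$

Hence $d\le6\psi$. Substituting $(\hat\theta_J,\hat a)$ in (9) changes its value by at most $m(2m\tau+6\psi)=12\zeta$. This estimates $h_B(\theta)$ within $14\zeta$. ∎

**Proof of Theorem 4(a).** If $T<\kappa m^2$, the bound is trivial. Otherwise run Algorithm 2. It applies Lemma 7 at most $m(\kappa+1)$ times. Since $T\le2^\kappa$, failures of the lemma and the last term of (8) contribute $O(1)$ to the regret. Assume that there are no failures.

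A section of largest value is still active in phase $H$. For $1\le h\le H$, every section active in phase $h$ has value within $68\cdot2^{-(h-1)}$ of the largest. Its action loses at most a further $6m2^{-(h-1)}$. So each round of a phase $h\le H$ has regret $O(m2^{-h})$, and this is also true for $h=0$. Phase $h$ has $O(m\kappa4^h)$ rounds. These phases therefore cost

$$O(\kappa m^22^H)=O(m\sqrt{\kappa T}).$$

The section that is kept has value within $34\cdot2^{-H}$ of the largest, which costs $O(2^{-H}T)=O(m\sqrt{\kappa T})$. The loss of its action costs $O(\kappa m2^h)$ in a later phase $h$. Such a phase begins only if $\kappa4^{h-1}\le T$, so these terms also sum to $O(m\sqrt{\kappa T})$. ∎

**Proof of Theorem 4(b).** Let $M=\lceil16T/(mn)\rceil\ge\kappa$, and let $\epsilon$ be as in Lemma 4. Then $\epsilon=\Theta(\sqrt{m^5/(\kappa T)})$.

Given $c_1,\dots,c_m\in\{\pm1\}^n$, give the arms with visible label $(j,i,\sigma)$ the mean $(1+\sigma\epsilon c_{j,i})/2$. Give all other arms the mean $1/2$. If $w_j\in\lambda_jK'$ is the visible part of $z_j$, the expected reward is

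$$\frac12+\frac{\pi_0\epsilon}4\sum_jc_j^\top w_j .$$

Draw a uniform good $A$ and a uniform section $j^\star$. In the *null* experiment, all $c_j$ are independent and uniform. In the *planted* experiment, $c_{j^\star}$ is replaced by $c(s)$ for a uniform secret $s$. Let $N^\star$ count the rounds whose arm lies in section $j^\star$, and put $T'=\lceil4T/m\rceil\le8T/m$.

*The planted section is rarely visited.* In the null experiment, $j^\star$ is independent of the run. Markov's inequality gives $\Pr(N^\star\ge T')\le1/4$.

Consider the following test on $(A,b)$. Reject if $A$ is not good. Draw $j^\star$ and the vectors $c_j$ for $j\ne j^\star$, and run the algorithm on $\mathcal C'_A$. Generate the visible rewards of section $j^\star$ from tapes made from $b$, as in Section 6.1, and sample all other rewards directly. Accept as soon as section $j^\star$ has been visited $T'$ times. Reject if time or a tape runs out first.

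Given the past, and given that the arm lies in section $j^\star$, its coordinate has law $\pi$ by Lemma 6. So the coordinates seen on successive visits are independent with law $\pi$. The number of reads of each tape is thus dominated by a binomial variable with mean $T'\pi_0\le M/2$. Some tape runs out with probability at most $ne^{-M/6}=o(1)$.

A uniform $b$ is distributed as a noisy copy of a uniform sign vector. By Lemma 4, the test therefore simulates the null experiment when $b$ is uniform, and the planted experiment when $b$ is a noisy codeword, both with error $o(1)$. Hardness of LPN now gives

$$\Pr(N^\star\ge T')\le\tfrac14+o(1)\quad\text{in the planted experiment.}\tag{10}$$

*The other sections are worse.* For the planted section, $h_{K'}(c(s))\ge n/m=m^3$. Let $\mathcal E$ be the event that $c_j^\top c(s')\le n/2$ for all $j\ne j^\star$ and all secrets $s'$. It fails with probability at most $m2^\kappa e^{-n/8}=o(1)$. On $\mathcal E$, for $j\ne j^\star$,

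$$h_{K'}(c_j)\le(1+2^{-\kappa})\rho m^3\le\Big(1-\frac1{8\kappa^2}\Big)m^3 .$$

Since $\pi_0\ge1/(2m^4)$, on $\mathcal E$ round $t$ has regret at least $(1-\lambda^t_{j^\star})\,\epsilon/(64\kappa^2m)$. Here $\lambda^t_{j^\star}$ is the conditional probability of visiting section $j^\star$.

By (10), with probability at least $1/2$ both $\mathcal E$ holds and $N^\star\le T/2$. The regret, averaged over the planted instances, is therefore at least

$$\frac{\epsilon}{64\kappa^2m}\,\mathbb E\big[\mathbf 1_{\mathcal E}(T-N^\star)\big]\ge\frac{\epsilon T}{256\kappa^2m}=\Omega\big(m^{3/2}\kappa^{-5/2}\sqrt T\big).$$

Some instance has at least the average regret. ∎

### 6.3 Laminar Constraints

*Proof of Proposition 1.* Let $v^\star$ be the optimal vertex, let $p\in\mathcal C$, and put $d=p-v^\star$. Process the groups in order of increasing size, ending with $[k]$. Within each, match as much as possible of the unmatched positive mass of $d$ to unmatched negative mass. This writes

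$$d=\sum_{a,a'}t_{aa'}(\mathbf e_{a'}-\mathbf e_a),\qquad t_{aa'}\ge0,\qquad\sum_{a,a'}t_{aa'}=\|d\|_1/2 .$$

Suppose that $t_{aa'}>0$. A group that contains $a'$ but not $a$ had positive mass left over when it was processed. So $p$ gives it more mass than $v^\star$ does, and its upper bound is slack at $v^\star$. Likewise, a group that contains $a$ but not $a'$ has a slack lower bound. Hence $\mathbf e_{a'}-\mathbf e_a$ is a feasible direction at $v^\star$.

A balanced polytope has $\ell_\infty$-diameter at most $1/k$, so Lemma 1 gives $\mu_a-\mu_{a'}\ge k\gamma$. Summing, and using $\|d\|_\infty\le1/k$,

$$\Delta(p)\ge k\gamma\|d\|_1/2\ge k^2\gamma\|d\|_2^2/2 .$$

Now play in epochs of length $N=1,2,4,\dots$, with a fixed distribution $q$ in each. The average $\hat\mu$ of the vectors $r\,\mathbf e_a/q_a$ over an epoch is unbiased, and $\mathbb E\|\hat\mu-\mu\|_2^2\le2k^2/N$. In the next epoch, play a maximizer $p$ of $\hat\mu^\top p$ over $\mathcal C$.

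We have $\Delta(p)\le\|\hat\mu-\mu\|_2\|d\|_2$. Together with the last display, this gives $\mathbb E\Delta(p)\le4/(N\gamma)$. Each of the $O(\log T)$ epochs therefore costs $O(1/\gamma)$. ∎

## 7 Conclusion

Linearity of the fairness constraints makes the best fair feed easy to compute when the rewards are known. Under the LPN assumption, it does not make that feed easy to learn at the optimal rate. Overlapping groups of three items already force efficient algorithms to pay nearly the full factor $k$ in the bounds of Celis et al., on constraints where almost none of it is statistically needed.

Our lower bounds concern polynomial horizons and specially designed constraints. The bounds for efficient algorithms in Theorem 1 match up to a factor $O(k^\delta\log T)$. We do not know whether the ratio of nearly $k^{1/10}$ in Theorem 2 is the largest possible. It is also open whether such a barrier arises when the groups come from just two partitions of the content, such as topic and political leaning.
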